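# GLOBAL CONVERGENCE OF PARALLEL PROJECTION METHOD WITH VANISHING WEIGHTS FOR CERTAIN SEMI-ALGEBRAIC APPROXIMATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many signal processing tasks ask for a point that satisfies several constraints and is close to given data. For convex constraints, the parallel projection method (PPM) finds such a point once the data are added as an anchor with a vanishing, non-summable weight. This paper extends the convergence theory to closed semi-algebraic sets in $\mathbb R^n$. We prove that every bounded PPM sequence has finite length whenever the weights are *tame* functions of the iteration number, e.g., formulas in powers, logarithms and exponentials. Monotonicity of the weights is not sufficient. If the sets also satisfy the special feasibility condition of Yamagishi and Yamada, the anchored method with a tame weight converges from every initial point, without any transversality assumption. Its limit is a critical point of the distance to the data on a stratum of the intersection, though not always a local minimizer. For generic data, the possible limits form a finite set containing every best approximation. The main tool is a convergence theorem for descent on a semi-algebraic function that changes at every iteration.

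**Index Terms**— Nonconvex best approximation, parallel projection method, Halpern iteration, time-dependent Łojasiewicz theory

## 1. INTRODUCTION

Approximating data by a signal with several prescribed structures is a basic estimation problem. Given $a\in\mathbb R^n$ and closed sets $S_1,\dots,S_p\subset\mathbb R^n$, it reads

$$\text{minimize } g_a(x):=\tfrac12\|x-a\|^2\quad\text{over } S:=\bigcap_{i=1}^pS_i. \tag{1}$$

Often only the individual metric projections $P_{S_i}$ are computable. The parallel projection method (PPM) averages them:

$$x^{(k+1)}=\sum_{i=1}^p w_i(k)\,y_i^{(k)},\qquad y_i^{(k)}\in P_{S_i}(x^{(k)}), \tag{2}$$

where $w_i(k)\ge0$ and $\sum_iw_i(k)=1$.

For intersecting affine subspaces and constant positive weights, PPM started at $a$ solves (1), a fact going back to Cimmino [2]. For other convex sets it only finds some point of $S$. The classical remedy is to include $a$ in the average with a weight $\lambda_k\to0$ such that $\sum_k\lambda_k=\infty$ [3, 4, 5]. The viscosity method [6] and the hybrid steepest descent method [7] extend this idea to other costs $g$. We study the following form.

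> **Anchored PPM**
>
> Fix weights $w_i>0$ with sum one, numbers $\lambda_k\in(0,1]$, a starting time $k_0\in\mathbb N$ and a point $x^{(k_0)}$. For $k\ge k_0$:
>
> Step 1. Choose $y_i^{(k)}\in P_{S_i}(x^{(k)})$ for each $i$.
>
> Step 2. Put $x^{(k+1)}=\lambda_k\big(x^{(k)}-\nabla g(x^{(k)})\big)+(1-\lambda_k)\sum_{i=1}^pw_iy_i^{(k)}$.

For $g=g_a$ the first term in Step 2 is $\lambda_ka$, which gives Halpern's iteration.

Sparsity and rank constraints are not convex. Yamagishi and Yamada [1] observed that they still satisfy the *special feasibility condition*

$$\bigcap_{i=1}^p\operatorname{Inc}(S_i)\ne\emptyset, \tag{3}$$

where

$$\operatorname{Inc}(S_i):=\{z\in S_i\mid\langle x-y,z-y\rangle\le0\ \text{ for all }x\in\mathbb R^n,\ y\in P_{S_i}(x)\}.$$

By [1, Theorem 4], PPM with constant weights converges globally for semi-algebraic sets satisfying (3). The applications in [1] are instances of (1). For these, PPM is offered there only as a heuristic, since every point of $S$ is a possible limit.

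The nonconvex results known to us do not cover the anchored method.

- Local analyses of projection methods, including those that compare the limit with the nearest point, assume a regular intersection [8, 9, 10].
- The global theory based on the Kurdyka–Łojasiewicz inequality [11] and the theory of unions of convex sets [12] use a fixed merit function. So does the nonconvex analysis of the proximal distance algorithm [13].
- Perturbed versions of Łojasiewicz's theorem [14, 15] need summable errors, whereas the anchor terms are non-summable by design.

In this paper we remove this obstacle for semi-algebraic sets and tame weights (defined in Sect. 2). We prove the following.

1. Every bounded sequence (2) has finite length, even if the weights vanish at different rates (Theorem 1).
2. Under (3), for a smooth strongly convex semi-algebraic cost such as $g_a$, the anchored PPM converges from every initial point to a feasible point that is critical on its stratum (Theorem 2).
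3. In that setting, the possible limits for generic $a$ form a finite set containing every local solution of (1). A run started sufficiently late from a feasible point ends at a point that is at least as good (Theorem 3).

These results rest on Theorem 4, a time-dependent counterpart of the descent theorem of Attouch, Bolte and Svaiter [11]. Sect. 4 shows that Theorems 1 and 4 fail for merely monotone weights. Sect. 5 treats the two matrix problems of [1], and Sect. 6 contains the proofs of the theorems.

## 2. PRELIMINARIES

A set or a function is called *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [16]. This class contains all semi-algebraic objects, $\exp$ and $\log$. We use the following known facts; see [16] for (T1)–(T3).

**(T1)** Compositions, derivatives, and suprema and infima over tame families are tame. A tame family of nonempty sets has a tame selection. The same statements hold for semi-algebraic objects.

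**(T2)** Off a finite set, the domain of a tame function of one variable splits into finitely many intervals on which it is $C^1$ and either constant or strictly monotone. In a tame family, the number of pieces is uniformly bounded.

**(T3)** The domain of a tame map is a finite disjoint union of connected tame $C^1$ manifolds on which the map is $C^1$. They can be taken semi-algebraic if the map is. A tame function of $(\ell,t)$ on a half-strip is, for large $t$, of class $C^1$ off finitely many tame curves $\ell=c_j(t)$.

**(T4)** If $\psi(\ell,\pi)$ is semi-algebraic and integrable in $\ell$ for every parameter $\pi$, then $\pi\mapsto\int\psi(\ell,\pi)\,d\ell$ is tame [17], [18, Theorem 1.3].

**(T5)** (Thom stratification [19].) Let $f:\mathbb R^n\to\mathbb R$ be continuous and semi-algebraic. Then $\mathbb R^n$ has a finite partition into semi-algebraic $C^1$ manifolds, called strata, such that $f$ is $C^1$ on each stratum, $f^{-1}(0)$ is a union of strata, and the following holds. If points $x_j$ of a stratum $Y$ converge to a point $x$ of a stratum $M\subset f^{-1}(0)$, then every limit of the subspaces $\ker d(f|_Y)(x_j)$ contains the tangent space $T_xM$.

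A function of $t$ is called *integrable* if it is integrable on some half-line $[t_0,\infty)$. By (T2), a bounded tame function has an integrable derivative. Also by (T2), a nonnegative integrable tame function is eventually continuous and nonincreasing, with limit zero.

We call $v$ a *one-sided gradient* of $F:K\to\mathbb R$ at $x$ if

$$F(x')\le F(x)+\langle v,x'-x\rangle+o(\|x'-x\|)\qquad(K\ni x'\to x),$$

or if the same holds with $\ge$. If $F$ is $C^1$ on a manifold $M\subset K$ through $x$, then the gradient of $F|_M$ at $x$ is the projection of $v$ onto $T_xM$. This follows by testing the inequality in two opposite tangent directions.

The limiting normal cone $N_{S_i}(x)$ consists of all limits of $\rho_j(x_j-y_j)$ with $\rho_j\ge0$, $x_j\to x$ and $y_j\in P_{S_i}(x_j)$. The sets are *transversal* at $x\in S$ if $\nu_i\in N_{S_i}(x)$ and $\sum_i\nu_i=0$ force all $\nu_i=0$ [8].

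## 3. CONVERGENCE WITH VANISHING WEIGHTS

### 3.1. PPM with time-varying weights

**Theorem 1 (Tame weights).** *Let $S_1,\dots,S_p\subset\mathbb R^n$ be nonempty, closed and semi-algebraic. Let $w_1,\dots,w_p:[0,\infty)\to[0,1]$ be tame functions with sum one. Then every bounded sequence generated by (2) satisfies*

$$\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty, \tag{4}$$

*and hence converges.*

The sets need not intersect here, and the weights may tend to zero.

### 3.2. Anchored PPM

Theorems 2 and 3 use the following assumptions.

- **(A1)** The sets $S_i$ are closed and semi-algebraic, and satisfy (3).
- **(A2)** The cost $g$ is semi-algebraic and strongly convex, with a $1$-Lipschitz gradient.
- **(A3)** $\lambda_k=\lambda(k)$ for a tame function $\lambda:[0,\infty)\to(0,1]$, with $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.

Put

$$f(x):=\tfrac12\sum_{i=1}^pw_i\operatorname{dist}(x,S_i)^2,$$

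and let $\mathcal M$ be the finite partition of $S=f^{-1}(0)$ given by (T5). It depends only on the sets and the weights $w_i$. Define

$$\operatorname{Crit}(g):=\bigcup_{M\in\mathcal M}\{x\in M\mid\nabla g(x)\perp T_xM\}.$$

Every local minimizer of $g$ on $S$ belongs to $\operatorname{Crit}(g)$.

**Theorem 2 (Global convergence).** *Assume (A1)–(A3). For every starting time and initial point, every sequence generated by the anchored PPM satisfies (4). Its limit $x_*$ has the following properties.*

*(a) $x_*\in\operatorname{Crit}(g)$. In particular, $x_*\in S$.*

*(b) $\langle\nabla g(x_*),z-x_*\rangle\ge0$ for all $z\in\bigcap_i\operatorname{Inc}(S_i)$.*

*(c) If the sets are transversal at $x_*$, then $-\nabla g(x_*)\in\sum_iN_{S_i}(x_*)$.*

For convex sets $\operatorname{Inc}(S_i)=S_i$, so (b) gives the classical conclusion that $x_*$ minimizes $g$ on $S$.

**Theorem 3 (Possible limits).** *Assume (A1)–(A3).*

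*(a) The cost $g$ takes finitely many values on $\operatorname{Crit}(g)$. For all $a$ outside a semi-algebraic set of dimension less than $n$, the set $\operatorname{Crit}(g_a)$ is finite.*

*(b) For every $\bar x\in S$ there is $\bar k$ such that every run with $k_0\ge\bar k$ and $x^{(k_0)}=\bar x$ satisfies $g(x_*)\le g(\bar x)$.*

*(c) If $\operatorname{Crit}(g)$ is finite and $\bar x$ is a local minimizer of $g$ on $S$, then $\bar k$ can be chosen so that all these runs converge to $\bar x$.*

We call $a$ *generic* if it avoids the exceptional set in (a). Let $\mathfrak C(a)$ be the set of limits of the anchored PPM for $g_a$, over all initial points and starting times. For generic $a$ we obtain

$$\{\text{local solutions of (1)}\}\subset\mathfrak C(a)\subset\operatorname{Crit}(g_a),$$

and the last set is finite. Without the anchor, the corresponding set is all of $S$ [1, Theorem 2].

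### 3.3. Descent on a moving function

**Theorem 4 (Time-dependent descent).** *Let $K\subset\mathbb R^n$ be bounded and semi-algebraic, and let $h:K\to\mathbb R^q$ be Lipschitz and semi-algebraic. Let $w:[0,\infty)\to\mathbb R^q$ be bounded and tame, and put $F_t:=\langle w(t),h(\cdot)\rangle$. Let $(x^{(k)})\subset K$ and $b>0$. Suppose that, for all large $k$, the function $F_k$ has a one-sided gradient $v^{(k)}$ at $x^{(k)}$ or at $x^{(k+1)}$ such that*

$$\|x^{(k+1)}-x^{(k)}\|^2+\|v^{(k)}\|^2\le b^2\big(F_k(x^{(k)})-F_k(x^{(k+1)})\big). \tag{5}$$

*Then (4) holds.*

**Remark 1** (Idea of the proof). For a fixed function, the length of a descent path is bounded by $\int d\ell/\mu(\ell)$, where $\mu(\ell)$ is the smallest slope at level $\ell$. This is the talweg argument of Kurdyka [20] and of D'Acunto and Kurdyka [21]. Daniilidis and Drusvyatskiy [22] adapted it to a point swept by a moving definable set. Lemma 2 below is a version of this argument.

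The new difficulty is that a moving function can lift the iterate to a level it has already passed. We show that all points of one level are lifted at the same speed, up to their slopes times an integrable function $\omega(t)$ (Lemma 3). Replacing $\mu$ by $\mu+\omega$ in the integral gives a bounded function that is almost unaffected by this lifting (Lemma 4).

**Remark 2** (Proximal distance algorithm). Theorem 4 also covers the method of [13] with a penalty tending to infinity. There, $x^{(k+1)}$ minimizes

$$\lambda_kg(x)+\tfrac{1-\lambda_k}{2}\sum_iw_i\|x-y_i^{(k)}\|^2 .$$

This function majorizes $F_k=\lambda_kg+(1-\lambda_k)f$ and agrees with it at $x^{(k)}$. Under (A2) and for $\lambda_k\le\frac12$, it is $\frac12$-strongly convex with a $1$-Lipschitz gradient. Its gradient at $x^{(k)}$ therefore satisfies (5) with $b^2=8$. Hence, for closed semi-algebraic sets and under (A2) and (A3), every bounded run converges.

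## 4. ON THE TAMENESS CONDITION

**Example 1 (Admissible weights).** Assumption (A3) holds for $\lambda_k=(k+2)^{-\gamma}$ with $0<\gamma\le1$. It also holds for $1/\log(k+3)$ and for $1/((k+3)\log(k+3))$.

The next example shows that Theorem 1 cannot be deduced from convergence or bounded variation of the weights.

**Example 2 (Monotone weights do not suffice).** *There are closed semi-algebraic sets in $\mathbb R^3$ and weights, each monotone in $k$, for which (2) generates a bounded divergent sequence.*

Consider the Rosenbrock-type polynomial

$$\psi(x_1,\xi):=\big(x_1-(\xi-3)^2\big)^2+\tfrac1{100}(\xi-2)^2 .$$

Its only critical point is $(1,2)$. The set $D:=\{\psi\le\frac1{16}\}$ is compact and has $(1,4)$ in its interior. For $0<\lambda\le1$ write

$$G_\lambda(x_1,x_2):=\lambda^4\psi(x_1,x_2/\lambda)=\sum_{i=0}^4\lambda^iQ_i(x_1,x_2),$$

where the $Q_i$ are polynomials.

In the coordinates $(x_1,\xi)=(x_1,x_2/\lambda)$, a gradient step of size $\gamma$ for $G_\lambda$ is $-\gamma\operatorname{diag}(\lambda^4,\lambda^2)\nabla\psi$. Take $\gamma>0$ small, independently of $\lambda$. On $D$, this step then has length less than one and decreases $\psi$ by at least $\frac\gamma2\lambda^4\|\nabla\psi\|^2$. For fixed $\lambda$, the iterates thus stay in $D$ and converge to $(1,2)$.

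Start from $(1,4)$ with $\lambda=1$. Whenever $(x_1,\xi)$ is so close to $(1,2)$ that $x_1>\frac34$ and $(x_1,2\xi)\in D$ with $2\xi>\frac72$, halve $\lambda$. This doubles $\xi$. On the way back to $(1,2)$, some iterate has $|\xi-3|\le\frac12$, and membership in $D$ then forces $x_1\le\frac12$. So $x_1$ oscillates forever, while $x=(x_1,x_2)$ stays in a closed disc $B$ that depends only on $D$.

It remains to realize this iteration as PPM. Put $h_i:=1+10\gamma Q_i$. For small $\gamma$ we have $2h_i>\|\nabla h_i\|^2$ and $\|\nabla^2h_i\|<1$ on $B$. Define

$$S_i^\pm:=\Big\{\Big(x-\nabla h_i(x),\ \pm\sqrt{2h_i(x)-\|\nabla h_i(x)\|^2}\Big)\ \Big|\ x\in B\Big\}.$$

For $x'\in B$, half the squared distance from $(x',0)$ to the point with parameter $x$ is

$$h_i(x)+\langle\nabla h_i(x),x'-x\rangle+\tfrac12\|x'-x\|^2 .$$

This exceeds $h_i(x')$ unless $x=x'$, so the projection of $(x',0)$ has parameter $x'$. Give each $S_i^\pm$ the weight $\lambda^i/20$, and give the remaining weight to the set $\mathbb R^3$. Then (2) maps $(x,0)$ to $(x-\gamma\nabla G_\lambda(x),0)$, as required.

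## 5. APPLICATION TO MATRIX APPROXIMATION

Equip $\mathbb R^{m\times n}$ with the Frobenius norm, and let $r,s\ge1$. The sets

$$\mathcal R:=\{X\mid\operatorname{rank}X\le r\},\qquad\mathcal S:=\{X\mid\|X\|_{\ell_0}\le s\},\qquad\mathbb R_+^{m\times n}$$

are closed semi-algebraic cones. Any collection of them satisfies (3) with the point $0$ [1, Examples 3–6]. Given a matrix $X_0$, we apply the anchored PPM with $g=\frac12\|\cdot-X_0\|_F^2$, assuming (A3).

**Corollary 1 (Sparse and low-rank approximation).** *For the sets $\mathcal S$ and $\mathcal R$, the anchored PPM converges from every initial matrix to some $X_*\in\operatorname{Crit}(g)\subset\mathcal S\cap\mathcal R$. For generic $X_0$, the possible limits form a finite set containing every best approximation of $X_0$. If $\bar X$ keeps one nonzero entry of $X_0$ and is zero elsewhere, then every run started from $\bar X$ at a sufficiently late time has $X_*\ne0$.*

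*Proof.* Apply Theorems 2 and 3. For the last claim, $\bar X$ is feasible and $g(\bar X)<g(0)$. ∎

**Corollary 2 (Nonnegative and low-rank approximation).** *The same conclusions hold for $\mathbb R_+^{m\times n}$ and $\mathcal R$, provided the entry kept in $\bar X$ is positive. Moreover, suppose that $X_*$ has rank $r$ and no zero row. Then there is an entrywise nonnegative $Y$, supported on the zero entries of $X_*$, such that $Z:=X_0-X_*+Y$ satisfies $Z^\top X_*=0$ and $ZX_*^\top=0$.*

*Proof.* The first part follows as before. The two equations for $Z$ describe $N_{\mathcal R}(X_*)$, and the matrices $-Y$ form the normal cone to $\mathbb R_+^{m\times n}$. If $Y\ge0$ and $Y^\top X_*=0$, then $Y=0$, because the row sums of $X_*$ are positive. So the sets are transversal at $X_*$, and Theorem 2(c) applies. ∎

**Remark 3** (Limitations). The time $\bar k$ in Theorem 3 is not explicit. Also, "critical" cannot be improved to "locally optimal" for all initial points. Take $p=1$, let $S_1$ be the union of the two axes in $\mathbb R^2$, and let $a=(1,0)$ and $\lambda_k=1/(k+2)$. Then $x^{(k)}=(1,2)/(k+1)$ is a run, and its limit $0$ is not a local solution of (1).

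## 6. PROOFS

### 6.1. Proof of Theorem 4

Let $L$ be a Lipschitz constant of $h$, and let $W$ be a closed ball containing all $w(t)$. For $(x,w)\in K\times W$ put $F(x,w):=\langle w,h(x)\rangle$. Let $A:=1+3\sup|F|$ and $I:=[-A,A]$.

By (T3), partition $K$ into finitely many semi-algebraic manifolds on which $h$ is $C^1$. Let $\sigma(x,w)$ be the norm of the gradient at $x$ of $F(\cdot,w)$, restricted to the manifold containing $x$. The function $\sigma$ is semi-algebraic and $L$-Lipschitz in $w$. It is at most the norm of any one-sided gradient of $F(\cdot,w)$ at $x$.

For $\ell\in I$ define

$$u(x,\ell,w):=\sigma(x,w)+|\ell-F(x,w)|^{1/2},\qquad\mu(\ell,w):=\inf_{x\in K}u(x,\ell,w).$$

The square root term will absorb the error caused by discrete steps. The function $\mu$ is semi-algebraic. It is also continuous, being the infimum of an equicontinuous family.

**Lemma 1.** *Let $x(\tau)\in K$, $\ell(\tau)\in I$ and $w(\tau)\in W$ be tame curves, and put $\zeta:=|\ell-F(x,w)|^{1/2}$. For all but finitely many $\tau$,*

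$$|\dot\ell-\langle\dot w,h(x)\rangle|\le u(x,\ell,w)\,e,\qquad e:=\|\dot x\|+2|\dot\zeta|. \tag{6}$$

*If the curves are defined on a half-line, then $e$ is integrable.*

*Proof.* Off a finite set, the domain splits into intervals on which the curves and $\zeta$ are $C^1$, the curve $x$ stays in one manifold, and $\ell=F(x,w)\pm\zeta^2$ with a fixed sign. Differentiating this identity bounds the left side of (6) by $\sigma\|\dot x\|+2\zeta|\dot\zeta|$. The last claim holds because $x$ and $\zeta$ are bounded and tame. ∎

**Lemma 2.** *There is $B_0<\infty$ such that, for all $w\in W$ and $\eta>0$,*

$$\int_I\frac{d\ell}{\mu(\ell,w)+\eta}\le B_0 .$$

*Proof.* Choose a semi-algebraic map $x(\ell,w,\eta)\in K$ with $u(x,\ell,w)\le\mu(\ell,w)+\eta$. Fix $(w,\eta)$ and apply Lemma 1 with $\tau=\ell$. This gives $1\le(\mu+\eta)e$ for almost all $\ell$. By (T2), the function $\zeta$ and the coordinates of $x$ have a number of monotone pieces bounded independently of $(w,\eta)$. They are also uniformly bounded. Hence $\int_Ie\,d\ell$ is uniformly bounded. ∎

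From now on $t$ is large, and we abbreviate $u_t(x,\ell):=u(x,\ell,w(t))$.

**Lemma 3.** *There is an integrable tame function $\omega_0\ge0$ such that, for all $x,y\in K$ and $\ell\in I$,*

$$|\langle\dot w(t),h(x)-h(y)\rangle|\le\omega_0(t)\big(u_t(x,\ell)+u_t(y,\ell)+t^{-2}\big). \tag{7}$$

*Proof.* Let $\omega_0(t)$ be the supremum, over $(x,y,\ell)$, of the left side divided by the expression in parentheses. It is finite and tame. Choose tame curves $x(t),y(t),\ell(t)$ at which this ratio is at least $\omega_0(t)/2$.

Apply Lemma 1 to $(x,\ell,w)$ and to $(y,\ell,w)$, with integrable factors $e_1$ and $e_2$. The derivative $\dot\ell$ is the same in both inequalities. Therefore

$$|\langle\dot w,h(x)-h(y)\rangle|\le u_t(x,\ell)\,e_1+u_t(y,\ell)\,e_2,$$

and so $\omega_0\le2(e_1+e_2)$. ∎

Define

$$\omega(t):=\omega_0(t)+L\|\dot w(t)\|+t^{-2},\qquad m(\ell,t):=\mu(\ell,w(t))+\omega(t),$$

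$$\varphi(\ell,t):=\int_{-A}^{\ell}\frac{d\ell'}{m(\ell',t)} .$$

The function $\omega$ is positive, tame and integrable. For large $t$ it is thus continuous, nonincreasing and less than one.

Apply (T4) to the integral of $1/(\mu(\cdot,w)+\eta)$ over $[-A,\ell]$, with parameters $(\ell,w,\eta)$. Substituting $w=w(t)$ and $\eta=\omega(t)$ shows that $\varphi$ is tame. It is also continuous, and $0\le\varphi\le B_0$ by Lemma 2. By (T3), it is $C^1$ on the complement $U$ of finitely many tame curves $\ell=c_j(t)$, among which we include $\ell=\pm A$. On $U$ we have $\partial_\ell\varphi=1/m$.

**Lemma 4.** *There is an integrable function $\omega_1$ such that, for large $t$,*

$$\Big|\partial_t\varphi(\ell,t)+\frac{\langle\dot w(t),h(y)\rangle}{m(\ell,t)}\Big|\le\omega_1(t) \tag{8}$$

*whenever $(\ell,t)\in U$, $y\in K$ and $u_t(y,\ell)\le m(\ell,t)$.*

*Proof.* Let $\omega_1(t)$ be the minimum of $1$ and the supremum of the left side over all admissible $(\ell,y)$. Choose admissible tame curves $\ell(t),y(t)$ at which the left side is at least $\omega_1(t)/2$. By the chain rule,

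$$\partial_t\varphi+\frac{\langle\dot w,h(y)\rangle}{m}=\frac{d}{dt}\varphi(\ell(t),t)-\frac{\dot\ell-\langle\dot w,h(y)\rangle}{m}.$$

The first term on the right is integrable, because $\varphi(\ell(t),t)$ is bounded and tame. The second is integrable by Lemma 1, because $u_t(y,\ell)\le m$. Hence $\omega_1$ is integrable. Being tame, it tends to zero, so the truncation at $1$ is inactive for large $t$. ∎

*Completion of the proof.* Fix a large $k$ and put

$$\delta:=\big(F_k(x^{(k)})-F_k(x^{(k+1)})\big)^{1/2}.$$

Let $\xi\in\{x^{(k)},x^{(k+1)}\}$ be the point at which $v^{(k)}$ is a one-sided gradient. By (5),

$$\|x^{(k+1)}-x^{(k)}\|\le b\delta,\qquad\sigma(\xi,w(k))\le b\delta .$$

For $0<\varepsilon<\omega(k)^2$ and $t\in[k-1,k]$, define the interpolated level

$$\ell(t):=F_t(x^{(k)})-(t-k+1)\delta^2+\varepsilon\in I .$$

It runs from $F_{k-1}(x^{(k)})+\varepsilon$ to $F_k(x^{(k+1)})+\varepsilon$. Apply (T2) to the functions $c_j-\ell$. For all but finitely many $\varepsilon$, it follows that $(\ell(t),t)\in U$ except at finitely many $t$. Fix such an $\varepsilon$.

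Write $\omega=\omega(t)$. Since $\omega$ is nonincreasing, $L\|w(t)-w(k)\|\le\omega$. Hence, for either choice of $\xi$,

$$\sigma(\xi,w(t))\le b\delta+\omega,\qquad|\ell(t)-F_t(\xi)|\le\delta^2+b\delta\omega+\omega^2 .$$

So there is $C_1\ge1$, depending only on $b$, such that $m=m(\ell(t),t)$ satisfies

$$\omega\le m\le u_t(\xi,\ell(t))+\omega\le C_1(\delta+\omega). \tag{9}$$

Choose $y\in K$ with $u_t(y,\ell(t))\le m$, which is possible because $m>\mu$. Compare $h(x^{(k)})$ with $h(\xi)$ by Lipschitz continuity, and $h(\xi)$ with $h(y)$ by (7) and (9). This gives

$$\begin{aligned}\dot\ell&=\langle\dot w,h(x^{(k)})\rangle-\delta^2\\&\le\langle\dot w,h(y)\rangle+b\delta\omega+2C_1\omega(\delta+\omega)-\delta^2\\&\le\langle\dot w,h(y)\rangle+C_2\omega^2-\tfrac12\delta^2,\end{aligned}$$

where $C_2$ depends only on $b$. By (8) and (9), for all but finitely many $t$,

$$\begin{aligned}\frac d{dt}\varphi(\ell(t),t)&\le\omega_1+C_2\omega-\frac{\delta^2}{2C_1(\delta+\omega)}\\&\le\omega_1+(C_2+1)\omega-\frac{\delta}{2C_1}.\end{aligned}$$

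The second line uses $\delta^2/(\delta+\omega)\ge\delta-\omega$.

Integrate over $[k-1,k]$ and let $\varepsilon\to0$. Since $\varphi$ is continuous,

$$\begin{aligned}\frac{\|x^{(k+1)}-x^{(k)}\|}{2C_1b}\le{}&\varphi\big(F_{k-1}(x^{(k)}),k-1\big)-\varphi\big(F_k(x^{(k+1)}),k\big)\\&+\int_{k-1}^k\big(\omega_1+(C_2+1)\omega\big)\,dt .\end{aligned}$$

The terms with $\varphi$ telescope in $k$, the function $\varphi$ is bounded, and the integrand is integrable. This proves (4). ∎

### 6.2. Proof of Theorem 1

Let $K$ be a closed ball containing the sequence. The functions $h_i:=\frac12\operatorname{dist}(\cdot,S_i)^2$ are semi-algebraic and Lipschitz on $K$. If $y\in P_{S_i}(x)$, then for all $x'$,

$$h_i(x')\le\tfrac12\|x'-y\|^2=h_i(x)+\langle x-y,x'-x\rangle+\tfrac12\|x'-x\|^2. \tag{10}$$

Average (10) at $x=x^{(k)}$ with the weights $w_i(k)$. This shows that $v^{(k)}:=x^{(k)}-x^{(k+1)}$ is a one-sided gradient of $F_k$ at $x^{(k)}$. Taking $x'=x^{(k+1)}$ gives

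$$F_k(x^{(k+1)})\le F_k(x^{(k)})-\tfrac12\|x^{(k+1)}-x^{(k)}\|^2. \tag{11}$$

Thus (5) holds with $b=2$, and Theorem 4 applies. ∎

### 6.3. Proof of Theorem 2

Let $z\in\bigcap_i\operatorname{Inc}(S_i)$. As in [1], every $y\in P_{S_i}(x)$ satisfies

$$\|y-z\|\le\|x-z\|,\qquad\langle x-y,x-z\rangle\ge\|x-y\|^2. \tag{12}$$

Let $\kappa>0$ be a modulus of strong convexity of $g$. By (A2), the map $x\mapsto x-\nabla g(x)$ is $(1-\kappa)$-Lipschitz. Together with (12), this shows that the iteration preserves every closed ball with center $z$ and radius at least $\|\nabla g(z)\|/\kappa$. Hence the sequence is bounded.

The function $g$ satisfies the upper bound in (10), with $\nabla g(x)$ in place of $x-y$. The argument of Sect. 6.2 therefore applies to $F_t:=\lambda(t)g+(1-\lambda(t))f$. It gives (11) and (4).

Put $d^{(k)}:=\sum_iw_i(x^{(k)}-y_i^{(k)})$. By (10), this is a one-sided gradient of $f$ at $x^{(k)}$. Step 2 and (12) give

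$$(1-\lambda_k)d^{(k)}=x^{(k)}-x^{(k+1)}-\lambda_k\nabla g(x^{(k)}), \tag{13}$$

$$\langle d^{(k)},x^{(k)}-z\rangle\ge2f(x^{(k)}). \tag{14}$$

By (13), $d^{(k)}\to0$. Then (14) yields $f(x_*)=0$, that is, $x_*\in S$.

Since (4) holds and $\sum_k\lambda_k=\infty$, we have $\|x^{(k+1)}-x^{(k)}\|/\lambda_k\to0$ along a subsequence. Put $\rho_k:=1/\lambda_k-1$. Along this subsequence, (13) gives

$$\rho_kd^{(k)}\to-\nabla g(x_*). \tag{15}$$

(a) Pass to a further subsequence on which the $x^{(k)}$ lie in one stratum $Y$ of (T5) and the spaces $\ker d(f|_Y)(x^{(k)})$ converge. As a one-sided gradient, $d^{(k)}$ is orthogonal to $\ker d(f|_Y)(x^{(k)})$. The limit space contains $T_{x_*}M$, where $M\in\mathcal M$ is the stratum of $x_*$. So (15) gives $\nabla g(x_*)\perp T_{x_*}M$.

(b) By (14), $\langle\rho_kd^{(k)},x^{(k)}-z\rangle\ge0$. Pass to the limit using (15).

(c) Write $\rho_kd^{(k)}=\sum_i\nu_i^{(k)}$ with $\nu_i^{(k)}:=\rho_kw_i(x^{(k)}-y_i^{(k)})$. Suppose these vectors were unbounded along the subsequence in (15). Dividing by $\max_i\|\nu_i^{(k)}\|$ and passing to a limit would give normal vectors that sum to zero and are not all zero. This contradicts transversality. So the vectors are bounded, and a convergent subsequence gives the claim. ∎

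### 6.4. Proof of Theorem 3

(a) For each $M\in\mathcal M$, the critical set of $g|_M$ is a finite union of connected $C^1$ manifolds by (T3). The function $g$ is constant on each of them. This proves the first claim.

The set $\{(x,\nu)\mid x\in M,\ \nu\perp T_xM\}$ is semi-algebraic of dimension $n$. Under the map $(x,\nu)\mapsto x+\nu$, its fiber over $a$ corresponds to $\operatorname{Crit}(g_a)\cap M$. An infinite semi-algebraic fiber has positive dimension. Such fibers can therefore occur only over a semi-algebraic set of dimension less than $n$.

(b) Fix an invariant ball $K$ as in Sect. 6.3 that contains $\bar x$. The constants $C$ below are independent of the run and of $k_0$.

We first recover the Łojasiewicz inequality for $f$. Apply Lemma 2 with $h=f$ and $w=1$, and let $\eta\to0$. The semi-algebraic function $\mu$ then has an integrable reciprocal. By its Puiseux expansion, $\mu(\ell)\ge c\,\ell^{1/(1+\theta)}$ for small $\ell>0$, with some $c>0$ and $\theta\in(0,1)$. Also $\mu(f(x^{(k)}))\le\|d^{(k)}\|$. For the remaining positive values of $f$, (14) bounds $\|d^{(k)}\|$ away from zero.

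Put $s_k:=\|x^{(k+1)}-x^{(k)}\|$. Combining these facts with (13), we get for large $k$

$$f(x^{(k)})\le C\|d^{(k)}\|^{1+\theta}\le C\max(s_k,\lambda_k)^{1+\theta}. \tag{16}$$

By (A3) and (T2), $\lambda$ is eventually decreasing. For every $\beta>1$, the function $t^\beta\lambda(t)$ eventually increases to infinity, since otherwise $\lambda_k$ would be summable. Taking $\beta=2$ and $\beta=1/(1-\theta)$ gives, for large $k$,

$$0\le\rho_k-\rho_{k-1}\le\frac{2}{k\lambda_k},\qquad k\lambda_k^{1-\theta}\to\infty. \tag{17}$$

Put $E_k:=g(x^{(k)})+\rho_{k-1}f(x^{(k)})$. Dividing (11) by $\lambda_k$ gives

$$E_{k+1}-E_k\le(\rho_k-\rho_{k-1})f(x^{(k)})-\frac{s_k^2}{2\lambda_k}.$$

If $s_k\ge\lambda_k$, then by (16) and (17) the first term on the right is at most

$$\frac{C}{k\lambda_k^{1-\theta}}\cdot\frac{s_k^2}{\lambda_k},$$

so $E_{k+1}\le E_k$ for large $k$. If $s_k<\lambda_k$, that term is at most

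$$C(\rho_k-\rho_{k-1})\lambda_k^{1+\theta}\le C\int_{1/\lambda_{k-1}}^{1/\lambda_k}\tau^{-1-\theta}\,d\tau .$$

Now sum over $k$ and use $E_{k_0}=g(\bar x)$. For all large $k_0$ and all $k\ge k_0$,

$$g(x^{(k)})+\rho_{k-1}f(x^{(k)})\le g(\bar x)+C\lambda_{k_0-1}^{\theta}. \tag{18}$$

Hence $g(x_*)\le g(\bar x)+C\lambda_{k_0-1}^\theta$. By (a) and Theorem 2, $g(x_*)$ lies in a fixed finite set. For large $k_0$, this forces $g(x_*)\le g(\bar x)$.

(c) Every point of $S$ near $\bar x$ with the same cost is also a local minimizer, and hence is critical. Since $\operatorname{Crit}(g)$ is finite, $\bar x$ is a strict local minimizer. Choose $\varepsilon>0$ such that every $x\in S$ with $0<\|x-\bar x\|\le3\varepsilon$ is noncritical and satisfies $g(x)>g(\bar x)$.

By compactness, there is $\eta>0$ such that $g+\rho f\ge g(\bar x)+\eta$ on the shell $\varepsilon\le\|x-\bar x\|\le3\varepsilon$ for all large $\rho$. By (18), no iterate lies in this shell when $k_0$ is large.

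The iterates cannot jump over the shell either. Indeed, $\bar x\in S$ implies $\|d^{(k)}\|\le\|x^{(k)}-\bar x\|$. If $\|x^{(k)}-\bar x\|<\varepsilon$, then (13) gives $s_k<\varepsilon+C\lambda_k<2\varepsilon$ for large $k_0$.

Thus all iterates stay within distance $\varepsilon$ of $\bar x$. Their limit is critical by Theorem 2, so it equals $\bar x$. ∎
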